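# The Price of a Bilinear Decision Function in Noiseless Infinite-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In infinite-label learning, $M$ data points in $\mathbb R^d$ are annotated against $L$ independently drawn label codes in $\mathbb R^n$, and the learner is tested on a new point and a new label. We study noiseless annotations generated by a bilinear function, with $d,n\ge4$, $M\ge d$ and $L\ge n$. Writing $\operatorname{Log}u=1+\ln u$, we prove that every learner that outputs a bilinear function has worst-case risk
$$\Omega\Big(\frac dM\operatorname{Log}\min\Big\{n,\frac Md\Big\}+\frac nL\operatorname{Log}\min\Big\{d,\frac Ln\Big\}\Big).$$
This is tight whenever $d$ and $n$ are polynomially related. Unrestricted learners achieve $\Theta(d/M+n/L)$, so an optimal learner must leave the bilinear model even when that model is correct. We also determine the worst-case risk of the hard-margin support vector machine up to constants. For large samples, it pays the factors $n$ and $d$ in place of their logarithms.

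## 1 Introduction

Zhang, Acharyya, Liu and Gong [1] introduced infinite-label learning to describe tagging systems that must handle labels absent from their training data. Each label has a semantic code $\lambda$, and a data point $x$ receives the label according to $\operatorname{sgn}\langle Vx,\lambda\rangle$. The training set is a grid in which each of $M$ points is annotated against each of $L$ labels. Their theorem bounds the generalization gap, with probability $1-\delta$, by
$$O\Bigg(\sqrt{\frac{\log\frac1\delta+d\log\frac Md}{M}+\frac{\log\frac M\delta+n\log\frac Ln}{L}}\Bigg),\tag{1}$$
and they suggest that it can be improved.

We ask how much improvement is possible in the most favorable case, where the annotations come from a matrix $V^\star$ without noise. The natural guess is a risk of order $d/M+n/L$. For a fixed label the task is to learn a halfspace in $\mathbb R^d$, and for a fixed point it is to learn one in $\mathbb R^n$. The support vector machine (SVM) solves each of these tasks without a logarithmic loss. It is also optimal for the whole bilinear class when the training pairs are independent draws from an arbitrary distribution [2].

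On a grid, the guess fails for **every method that outputs a matrix**, whatever its loss, regularizer or running time. In particular, suppose that $d,n\ge4$, $d\le M\le d\,n^{O(1)}$ and $n\le L\le n\,d^{O(1)}$. Then the best worst-case risk of such a method is
$$\Theta\Big(\frac dM\operatorname{Log}\frac Md+\frac nL\operatorname{Log}\frac Ln\Big).$$
In this range the square root in (1) disappears, but its two dimension terms remain, logarithms included.

Table 1 summarizes our results in the balanced case. The main contributions are the lower bounds in its last two rows.

**Table 1.** Worst-case expected risk, up to constants, for noiseless bilinear targets with $d=n\ge4$ and $M=L\ge d$.

| Learner | Risk | Proved in |
|---|---|---|
| Best unrestricted learner | $d/M$ | Proposition 3 |
| Best learner with bilinear output | $(d/M)\operatorname{Log}\min\{d,M/d\}$ | Theorems 1 and 2 |
| Hard-margin SVM | $(d/M)\min\{d,\operatorname{Log}(M/d)\}$ | Theorem 4 |

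Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats arbitrary bilinear learners, Section 5 treats the SVM, and Section 6 lists what remains open.

## 2 Related work

Learning from grids has been developed under the names of graph-based discrimination [3] and high-arity PAC learning [4]. Recent additions include uniform laws on product spaces [5] and high-arity sample compression [6]. These works establish learnability and uniform convergence, chiefly through the VC dimensions of one-variable slices. Fixing one variable in our problem gives the lower bound $\Omega(d/M+n/L)$. We know of no stronger earlier bound for bilinear learners in this model. The zero-shot lower bounds of Mazzetto et al. [7] measure something different, namely the ambiguity of a class–attribute matrix.

The closest work is by Bousquet, Hanneke, Moran and Zhivotovskiy [2]. Building on Daniely and Shalev-Shwartz [8], they show that a proper learner needs $\Omega(\varepsilon^{-1}\log k)$ examples, for small $\varepsilon$, if its class has a *hollow star* of size $k$. This is an unrealizable labeling of $k$ examples that becomes realizable after any single flip. We borrow their coupon-collector argument.

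Their theorem does not yield ours. It needs an arbitrary distribution on pairs, and for the bilinear class it contributes only an additive $\log(dn)$. On a grid, each sampled point reveals a whole row, and an error matters only in proportion to the labels it affects. We therefore construct a hollow star that needs only four data coordinates, stays hidden when whole rows are observed, and forces errors on a constant fraction of the labels.

Our upper bound combines bagging, shown to be an optimal improper learner by Larsen [9], with the Helly-type projection of votes from [2]. Its analysis groups examples by their error probability, as in [10], and uses an erasure version of Bonami's hypercontractive inequality [11,12]. Our SVM example is in the spirit of Gärtner, Jaggi and Maria [13], who encode a deformed cube in an SVM to obtain long regularization paths.

## 3 Noiseless infinite-label learning

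### 3.1 Problem statement

An *instance* consists of distributions $P_X$ on $\mathbb R^d$ and $P_\Lambda$ on $\mathbb R^n$, and a matrix $V^\star\in\mathbb R^{n\times d}$ whose score $\langle V^\star x,\lambda\rangle$ is almost surely nonzero. Put $y^\star(x,\lambda)=\operatorname{sgn}\langle V^\star x,\lambda\rangle$, with $\operatorname{sgn}0=+1$.

The learner receives independent draws $x_1,\dots,x_M\sim P_X$ and $\lambda_1,\dots,\lambda_L\sim P_\Lambda$, together with all annotations $y_{ml}=y^\star(x_m,\lambda_l)$. Points index the rows of this grid and labels index its columns. The risk of a decision function is
$$R(h)=\Pr_{(x,\lambda)\sim P_X\times P_\Lambda}\big(h(x,\lambda)\ne y^\star(x,\lambda)\big).$$
This is the model of [1] under its Assumptions I and II, with a bilinear target and no flips.

A possibly randomized learner is *bilinear* if it always outputs a function $\operatorname{sgn}\langle Vx,\lambda\rangle$. The *SVM* minimizes $\|V\|_F$ subject to $y_{ml}\langle Vx_m,\lambda_l\rangle\ge1$ for all $m,l$. Let $\mathcal R_{\rm any}$ and $\mathcal R_{\rm bil}$ be the minimax expected risks over all learners and over bilinear learners. Let $\mathcal R_{\rm svm}$ be the worst-case expected risk of the SVM.

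Throughout, $d,n\ge4$, $M\ge d$, $L\ge n$ and $K=dn$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $[N]=\{1,\dots,N\}$.

### 3.2 Three standard facts

**Fact A** (Sauer's lemma). Homogeneous halfspaces in $\mathbb R^k$ have VC dimension $k$. They produce at most $(e(1+b/k))^k$ sign patterns on $b$ points.

**Fact B** (relative deviations; see [14, Section 5.1]). For a family of sets of VC dimension at most $k$, the empirical measure $\widehat P$ of $m\ge k$ independent draws from $P$ satisfies
$$\mathbb E\sup_E\big(P(E)-2\widehat P(E)\big)\le C\frac km\operatorname{Log}\frac mk.$$

**Fact C** (support vectors). The minimum-norm solution of a feasible finite system $\langle a_i,w\rangle\ge1$ in $\mathbb R^k$ is also the minimum-norm solution of a subsystem of at most $k$ constraints, called a *basis*. This follows from the optimality conditions and Carathéodory's theorem for cones.

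Consequently, if the constraints are split into groups, at most $k$ groups change the solution when deleted individually. If there are $m+1$ exchangeable groups, adding the last one changes the solution with probability at most $k/(m+1)$.

## 4 A minimax analysis

### 4.1 The lower bound

**Theorem 1.** *Let $d,n\ge4$, $M\ge d$ and $L\ge n$. For every bilinear learner there is an instance on which, with probability at least $1/10$, its output satisfies*
$$R(h)\ge c\Big(\frac dM\operatorname{Log}\min\Big\{n,\frac Md\Big\}+\frac nL\operatorname{Log}\min\Big\{d,\frac Ln\Big\}\Big).\tag{2}$$
*In particular, $\mathcal R_{\rm bil}$ is at least a constant times this expression.*

For small $\varepsilon$, a bilinear learner thus needs $\Omega(\varepsilon^{-1}d\log n)$ points and $\Omega(\varepsilon^{-1}n\log d)$ seen labels to reach risk $\varepsilon$. Each requirement depends on the dimension of the other side.

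The proof rests on the following configuration.

**Lemma 1.** *For every $N\ge2$ there are $5N$ labels in $\mathbb R^{N+1}$, $N$ "rare" points $a_1,\dots,a_N\in\mathbb R^4$, $4N+2$ "frequent" points in $\mathbb R^4$, and a sign pattern $g$ on all point–label pairs with these properties.*

1. *For each $j\in[N]$, some matrix $V_j$ has nonzero scores and agrees with $g$ on all pairs whose point is not $a_j$.*
2. *Every matrix that agrees with $g$ on all pairs with a frequent point disagrees with $g$ on at least $N$ pairs with a rare point.*

*Proof.* Let $\gamma(t)=(1,t,t^2)$, $q_k(t)=(t-k)^2-\frac12$ and $Q=4N^3$. With $\sigma,\sigma'$ ranging over $\{\pm1\}$, take:

- rare points $a_i=(\gamma(i),0)$ for $i\in[N]$;
- frequent points $(\gamma(t),\sigma)$ for $t\in\{\frac12,1,\frac32,\dots,N+\frac12\}$;
- *basic* labels $(e_k,0)$ for $k\in[N]$;
- *mixed* labels $(w_s,\sigma')$ for $s\in[2N]$, where $w_s\in\mathbb R^N$ has entries $w_{sk}=Q^{(2s-1)k}$.

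On the basic label $(e_k,0)$, the pattern $g$ equals $\operatorname{sgn}q_k(t)$ at every point with parameter $t$. On the mixed label $(w_s,\sigma')$, it equals $+1$ at rare points and $\sigma\sigma'$ at the frequent point $(\gamma(t),\sigma)$.

*Property 1.* Since $q_k(t)$ is linear in $\gamma(t)$, there is a matrix $V_j$ with
$$\langle V_j(\gamma(t),x_4),\lambda\rangle=\lambda_jq_j(t)+\eta\sum_{k\in[N]\setminus\{j\}}\lambda_kq_k(t)+H\lambda_{N+1}x_4.$$
For any $\eta>0$, the scores on basic labels are nonzero and have the right signs. We have $q_j(i)\ge\frac12$ for integers $i\ne j$, so a small $\eta$ makes all mixed labels positive at these $a_i$. A large $H$ gives the right signs for mixed labels at frequent points.

*Property 2.* Suppose that $V$ agrees with $g$ at all frequent points. Consider the polynomials
$$v_k(t)=\langle V(\gamma(t),0),(e_k,0)\rangle,$$
which have degree at most two. For $t\in\{k-\frac12,k,k+\frac12\}$, the label $(e_k,0)$ has negative scores at both points $(\gamma(t),\pm1)$. Averaging gives $v_k(t)<0$. Put $r_k=-v_k(k)>0$.

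Interpolation gives
$$v_k(k+m)=(2m^2-m)\,v_k(k-\tfrac12)+(1-4m^2)\,v_k(k)+(2m^2+m)\,v_k(k+\tfrac12).$$
The outer coefficients are nonnegative for integer $m$. Hence
$$v_k(i)\le4N^2r_k\qquad(i,k\in[N]).\tag{3}$$

We next show that, whatever the scales $r_k$ are, most mixed labels are dominated by one basic label. This step plays the role of the isolation lemma [15].

Let $\kappa(u)$ be the largest index $k$ maximizing $r_kQ^{ku}$. It is nondecreasing in $u$, so $\kappa(2s-2)=\kappa(2s)$ for at least $N+1$ values of $s\in[2N]$. Fix such an $s$ and call the common index $k$. Using maximality at $2s$ when $k'>k$, and at $2s-2$ when $k'<k$, we obtain
$$w_{sk'}r_{k'}\le w_{sk}r_k/Q\qquad(k'\ne k).$$
Together with (3), this gives
$$\langle Va_k,(w_s,0)\rangle=\sum_{k'}w_{sk'}v_{k'}(k)\le w_{sk}r_k\Big(-1+\frac{4N^2(N-1)}Q\Big)<0.$$
At least one of the labels $(w_s,\pm1)$ therefore has a negative score at $a_k$, contrary to $g$. Different values of $s$ give different pairs. ∎

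*Proof of Theorem 1.* Transposing $V$ exchanges points and labels, and the larger term in (2) is at least half of the sum. It therefore suffices to obtain the first term. Set
$$D=\lfloor d/4\rfloor,\qquad N=\min\big\{n-1,\lceil(M/D)^{1/3}\rceil\big\},\qquad p=\frac{\ln N}{4M}.$$
Then $N\ge2$, $N^3\le8M/D$ and $\ln N\ge c\operatorname{Log}\min\{n,M/d\}$.

*A random instance.* Let $P_\Lambda$ be uniform on the labels of Lemma 1, padded with zeros. Place $D$ copies of its points in disjoint blocks of four coordinates. Draw $j_1,\dots,j_D$ independently and uniformly from $[N]$.

In block $b$, the target is $V_{j_b}$. The rare point with index $j_b$ has mass zero, and every other rare point has mass $p$. The total rare mass is at most $DNp\le2(\ln N)/N^2\le\frac12$. The frequent points share the remaining mass equally, so each has mass at least $1/(10DN)$.

All observed annotations follow $g$, whatever the hidden indices are. Let $U_b$ be the set of indices of the unsampled rare points in block $b$. The likelihood of the sample is constant on $\prod_bU_b$ and zero elsewhere. Thus $j_b$ is uniform on $U_b$ given the sample and the learner's randomness.

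*The hidden index is often ambiguous.* The variable $Z=|U_b|-1$ counts the unsampled rare points of positive mass in block $b$. It satisfies
$$\mathbb EZ=(N-1)(1-p)^M\ge\frac{N-1}{\sqrt N}\ge\frac1{\sqrt2}.$$
Since $1-2p\le(1-p)^2$, we also have $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. By Cauchy–Schwarz,
$$\Pr(|U_b|\ge2)\ge\frac{\mathbb EZ}{1+\mathbb EZ}\ge\frac25.$$

*Ambiguity forces errors.* Fix the sample and the output, and suppose that $|U_b|\ge2$. If the output disagrees with $g$ at a frequent point of block $b$, this block contributes risk at least
$$\frac1{10DN}\cdot\frac1{5N}\ge\frac N{400M}\ge\frac p{50}.$$
Otherwise Lemma 1 gives at least $N$ disagreements at its rare points. At most one point carries more than half of them. With conditional probability at least $\frac12$, that point is not the one of mass zero. At least $N/2$ disagreements are then true errors, each of mass $p/(5N)$, and the block contributes at least $p/10$.

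Each block therefore contributes at least $p/50$ with probability at least $1/5$. The fraction of such blocks lies in $[0,1]$ and has mean at least $1/5$, so it is at least $1/10$ with probability at least $1/10$. On this event,
$$R(h)\ge\frac{Dp}{500}=\frac{D\ln N}{2000M}.$$
Some fixed choice of $j_1,\dots,j_D$ attains at least this probability. ∎

**Remarks.** The construction for the first term works for every $L$, even if the learner knows $P_\Lambda$. It thus applies to ordinary multi-label learning with fixed codes. Linear dependence among the codes is essential: for known, linearly independent codes, the per-label SVMs can be assembled into one matrix with expected risk at most $d/(M+1)$.

If annotations are flipped independently with probability $\nu<\frac12$, the excess risk is $(1-2\nu)R(h)$. A learner with noiseless data can simulate the flips, so (2) also bounds this excess risk after multiplication by $1-2\nu$.

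### 4.2 How tight is the bound?

**Theorem 2.** *For $d,n\ge4$, $M\ge d$ and $L\ge n$,*
$$\mathcal R_{\rm bil}\le C\Big(\frac dM\operatorname{Log}\min\Big\{dn,\frac Md\Big\}+\frac nL\operatorname{Log}\min\Big\{dn,\frac Ln\Big\}\Big).$$

For any $a\ge1$, Theorems 1 and 2 agree up to a factor $O(a)$ if $d\le n^a$ and $n\le d^a$. They also do so if $M\le dn^a$ and $L\le nd^a$, which gives the formula in the introduction.

*Proof.* **The learner.** Independently mark each row and each column as *kept*, *dropped* or *free*, with probabilities $\frac16,\frac16,\frac23$. Call these marks $\zeta$. Given $\zeta$, form a random subgrid $I\times J$ that includes the kept indices, excludes the dropped ones, and includes each free one independently with probability $\frac12$. Unconditionally, $I$ and $J$ are independent uniform subsets.

Let $A(I,J)$ be the SVM on this subgrid, and let $\mu_\zeta$ be its law given $\zeta$. Consider the subsets of the finite support of $\mu_\zeta$ that have mass greater than $K/(K+1)$. Any $K+1$ of them intersect, so their convex hulls have a common point by Helly's theorem. Output the common point $\widehat V$ of least norm.

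The matrices that are correct on a given entry form a convex set. Hence, whenever $\widehat V$ errs on an entry $e$,
$$\Pr\big(A(I,J)\text{ errs on }e\mid\zeta\big)\ge\frac1{K+1}.\tag{4}$$
In particular, $\widehat V$ is correct wherever a kept row meets a kept column.

**Reduction to a fixed grid.** Run the procedure on $M'=M+1$ rows and $L'=L+1$ columns. With probability $1/36$, the last row and column are both dropped. Conditionally on this event, their common entry is a fresh test pair for the procedure on an $M\times L$ sample. By exchangeability, the expected risk we seek is at most
$$\frac{36}{M'L'}\,\mathbb E\big[\text{number of errors of }\widehat V\text{ on the }M'\times L'\text{ grid}\big].\tag{5}$$
Fix this grid from now on, and put $f_e=\Pr(A(I,J)\text{ errs on }e)$.

If $A(I,J)$ errs on $(m,l)$, then either adding row $m$ changes the solution, or adding column $l$ afterwards does. Because $I$ is uniform, the expected number of rows whose addition changes the solution equals the expected number whose deletion does. By Fact C this is at most $K$. The same holds for columns, so
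$$\sum_ef_e\le K(M'+L').$$
Define $B=\{e:f_e\ge(K+1)^{-5}\}$. This set does not depend on $\zeta$, and $|B|\le(K+1)^6(M'+L')$.

**Errors outside $B$.** Every real function $\phi$ of the inclusion bits satisfies
$$\mathbb E\big(\mathbb E[\phi\mid\zeta]\big)^4\le(\mathbb E\phi^2)^2.\tag{6}$$
For one bit, with $\phi$ taking the values $u\pm v$, this reads $u^4+2u^2v^2+v^4/3\le(u^2+v^2)^2$. For several bits, split them into two groups $\omega,\omega'$ with marks $\zeta,\zeta'$ and conditional expectation operators $T,T'$. Induction and Minkowski's inequality give
$$\|TT'\phi\|_4\le\big\|\|T'\phi\|_{L^2(\omega)}\big\|_{L^4(\zeta')}\le\big\|\|T'\phi\|_{L^4(\zeta')}\big\|_{L^2(\omega)}\le\|\phi\|_2.$$

Apply (6) to the indicator of an error on $e$. With (4) and Markov's inequality, it shows that $\widehat V$ errs on $e$ with probability at most $(K+1)^4f_e^2$. Summing over $e\notin B$ gives at most $M'+L'$ expected errors.

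**Errors inside $B$.** Suppose column $l$ has $b_l$ entries in $B$. Let $\mathcal F_l$ be the family of error sets that matrices produce on those entries, and put
$$X_l=\max_{E\in\mathcal F_l}\Big(\frac{|E|}{10}-\#\{\text{entries of }E\text{ in kept rows}\}\Big).$$
Since $e^{1/10}(\frac56+\frac1{6e})<1$, we have $\mathbb Ee^{X_l}\le|\mathcal F_l|$. Jensen's inequality and Fact A give $\mathbb EX_l\le d\operatorname{Log}(1+b_l/d)$. Define $Y_m$ for row $m$ in the same way, using kept columns. Both variables are nonnegative because $V^\star$ makes no errors.

Apply the definition of $X_l$ in every column, and then that of $Y_m$ in every kept row. Since $\widehat V$ is correct on the kept subgrid, it makes at most $10\sum_lX_l+100\sum_mY_m$ errors in $B$. By concavity,
$$\frac1{M'L'}\sum_l\mathbb EX_l\le\frac d{M'}\operatorname{Log}\Big(1+\frac{|B|}{dL'}\Big).\tag{7}$$
The bound $|B|\le M'L'$ makes this at most $C(d/M)\operatorname{Log}(M/d)$. We also have
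$$1+\frac{|B|}{dL'}\le2(K+1)^6\Big(1+\frac{M'}{dL'}\Big),$$
so (7) is at most $C(d/M)\operatorname{Log}K+1/L$. The symmetric bounds hold for the $Y_m$. Substituting in (5) proves the theorem. ∎

### 4.3 Giving up linearity in the data

Zhang et al. also propose decision functions $\operatorname{sgn}\langle\varphi(x),\lambda\rangle$ with a nonlinear map $\varphi$. If $\varphi$ is unrestricted, this form avoids both logarithms. We include a proof to make the separation self-contained. It combines two-step learning [16] with the counting argument of Clarkson and Shor [17]; compare also the constraint-discarding bound of [18].

**Proposition 3.** *For $d,n\ge4$, $M\ge d$ and $L\ge n$, we have $\mathcal R_{\rm any}=\Theta(d/M+n/L)$. The upper bound is attained with outputs of the form $\operatorname{sgn}\langle\varphi(x),\lambda\rangle$.*

*Proof.* For the lower bound, make either distribution a point mass. The classical $\Omega(k/m)$ bound for learning on a shattered set of size $k$ from $m\ge k$ examples [19] then applies to the standard basis on the other side.

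For the upper bound, let $\hat y(\cdot,\lambda)$ be the SVM classifier in $\mathbb R^d$ trained on the examples $(x_m,y^\star(x_m,\lambda))$. The learner can compute it for each seen label. By Fact C, $\mathbb ER(\hat y)\le d/(M+1)$. Given $x$, choose a largest feasible subset of the constraints
$$\hat y(x,\lambda_l)\langle w,\lambda_l\rangle\ge1\qquad(l\in[L]),$$
and let $\varphi(x)$ be its minimum-norm solution.

Fix $x,x_1,\dots,x_M$, and pair each seen label with an independent test label. Condition on the unordered pairs. Let $k$ count the labels in this pool for which $\hat y\ne y^\star$. Call $w$ a *candidate* if it is the minimum-norm solution of some feasible subset of the $2L$ constraints, and let $v(w)$ count the constraints it violates.

Select each pooled constraint independently with probability $1/8$. If the selection contains a fixed basis of $w$ and none of its violated constraints, then its solution is $w$. These events are disjoint for distinct candidates, so
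$$\sum_w(7/8)^{v(w)}\le8^n.$$

The output $\varphi(x)$ violates at most $k$ training constraints, because a multiple of $V^\star x$ satisfies all those with $\hat y=y^\star$. For a fixed candidate, let $S$ be the number of its violations that fall in the training half. Independent swaps within the pairs give $\mathbb E2^{-S}\le(3/4)^{v(w)}$, and hence $\Pr(S\le k)\le2^k(3/4)^{v(w)}$. It follows that
$$\mathbb E(7/6)^{v(\varphi(x))}\le2^k\sum_w(7/8)^{v(w)}\le2^k8^n.$$
Thus $\mathbb Ev(\varphi(x))\le C(k+n)$. The number of errors on the $L$ test labels is at most $v(\varphi(x))+k$. Finally, without conditioning, $\mathbb Ek\le2Ld/(M+1)$. ∎

## 5 A study of the maximum-margin rule

Maximum-margin training is the first algorithm suggested in [1], and the SVM is optimal for a single label. How close does it come to Theorem 2 on a grid?

**Theorem 4.** *For $d,n\ge4$, $M\ge d$ and $L\ge n$,*
$$\mathcal R_{\rm svm}=\Theta\Big(\frac dM\min\Big\{n,\operatorname{Log}\frac Md\Big\}+\frac nL\min\Big\{d,\operatorname{Log}\frac Ln\Big\}\Big).$$

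When $d=n$ and $M=L\ge de^d$, this has order $d^2/M$. The SVM already has that guarantee from $M$ independent pairs, so the rest of the grid does not improve its worst-case rate. The best bilinear learner is better by a factor of order $d/\log d$.

The lower bound makes the SVM walk down a binary tree and collect errors at unsampled nodes. A *node* is a binary string of length less than $t$. For a set $T$ of nodes, define $b=b(T)\in\{0,1\}^t$ recursively by
$$b_k=1\iff(b_1,\dots,b_{k-1})\in T.$$
Let $F(T)$ be the set of prefixes $(b_1,\dots,b_{k-1})$ for which $b_k=0$.

**Lemma 2.** *For every $t\ge1$ there are six "anchor" points and one point per node in $\mathbb R^4$, at most $24\cdot2^t$ labels in $\mathbb R^{t+6}$ including two "main" labels, and a target with nonzero scores on all pairs, such that the following holds for every $T$. If the SVM is trained on all labels, all anchors and the points of the nodes in $T$, then it errs on a main label at every node in $F(T)$.*

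*Proof.* **Step 1: a quadratic program that follows the tree.** Put $\operatorname{val}(b)=1+\sum_k2^{t-k}b_k$. For each node $u$, choose $A_u<B_u$ in $\mathbb Z+\frac12$ so that the integers between them are exactly the values of the strings beginning with $u0$.

Use the variables $\xi=(\alpha,\beta,z_1,\dots,z_t,s,r)$, in this order. The *base constraints* are
$$\alpha\ge1,\quad\beta\ge1,\quad z_k\ge1,\quad s-\sum_k2^{t-k}(z_k-\alpha)\ge1,\quad r\ge1.$$
A node $u$ of length $k-1$ has the two constraints
$$C_u:=(z_k-\alpha)+\sum_{i<k:\,u_i=0}(z_i-\alpha)+\sum_{i<k:\,u_i=1}(2\alpha-z_i)\ge1,$$
$$G_u:=4\big(r-(A_u+B_u)s+A_uB_u\beta\big)\ge1.$$
Let $\Pi_T$ be the polyhedron defined by the base constraints and the constraints of the nodes in $T$.

Every constraint is a lower bound on the last variable it involves, so the lexicographic minimum $\xi^T$ of $\Pi_T$ can be found one variable at a time. First, $\alpha=\beta=1$. If $z_i=1+b_i$ for $i<k$, then $C_u\ge1$ says that $z_k$ is at least $2$ minus the Hamming distance between $u$ and $(b_1,\dots,b_{k-1})$. By induction, $z_k=1+b_k$ for $b=b(T)$, and then $s=\operatorname{val}(b)$.

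At $r=s^2$, the form $G_u$ equals the odd integer $4(s-A_u)(s-B_u)$, which is negative exactly when $u\in F(T)$. Since $F(T)\cap T=\emptyset$, the choice $r=s^2$ is feasible. The minimum thus has $r\le s^2$, and
$$G_u(\xi^T)\le-1\qquad(u\in F(T)).\tag{8}$$

For small $\epsilon>0$, the point $\xi^T$ is also the unique minimizer of $\sum_i(\epsilon^i\xi_i)^2$ on $\Pi_T$. Indeed, the cone of feasible directions at $\xi^T$ has finitely many generators, and the first nonzero coordinate of each is positive. All coordinates of $\xi^T$ are positive, so for small $\epsilon$ the gradient $(2\epsilon^{2i}\xi_i^T)_i$ has positive inner product with every generator. Fix one $\epsilon$ that works for all $T$.

**Step 2: bilinear constraints.** Store the scaled variables $\epsilon^i\xi_i$ in a matrix $W\in\mathbb R^{(t+2)\times3}$. Its first row holds $s,\beta,r$, and the rest of its first column holds $\alpha,z_1,\dots,z_t$. Call the other entries *spare*. Let $W_T$ store $\xi^T$ and have zero spare entries.

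Introduce a large parameter $\Gamma$. Replace $\beta\ge1$ by the constraints $\beta\pm\Gamma w\ge1$ for all spare entries $w$ of the second column. Likewise replace $r\ge1$ by $r\pm\Gamma w\ge1$ for the spare entries of the third column. There are now $5t+6$ base constraints. Each involves a single column, so it has the form $\langle We_j,\ell\rangle\ge1$ with $\|\ell\|=O(\Gamma)$.

The form $G_u$ involves only the first row, so $G_u=\langle Wx_u,e_1\rangle$ for some $x_u\in\mathbb R^3$. These vectors are distinct and have the same nonzero third coordinate, so no two are parallel. Their first coordinates are nonzero. We can therefore choose $\ell_u$ so that $\langle Wx_u,\ell_u\rangle$ equals $C_u$ plus a linear form in the spare entries. Neither $x_u$ nor $\ell_u$ depends on $\Gamma$.

**Step 3: a complete grid.** The node points are $(x_u,0)$, and the anchors are $(e_j,\pm1)$ for $j\in[3]$. Define the following *tests*, each consisting of a vector $\ell$ and a set $X$ of points:

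- the main test, with $\ell=e_1$ and $X$ the set of all node points;
- for each node $u$, the test with $\ell=\ell_u$ and $X=\{(x_u,0)\}$;
- for each base constraint $\langle We_j,\ell\rangle\ge1$, two tests with this $\ell$, one with $X=\{(e_j,1)\}$ and one with $X=\{(e_j,-1)\}$.

For each $X$, choose $q_X\in\mathbb R^4$ orthogonal to the points in $X$ and to none of the other points. For the main test, take $e_4$. For singletons, such a vector exists because no two points are parallel. Each test gives the two labels $(\ell,\pm\Gamma^2q_X)$, and the main test gives the main labels. There are at most $2^{t+1}+20t+24\le24\cdot2^t$ labels.

Define $V_Tx=(W_Tx_{1:3},\Gamma^{-1/2}x)$. Its scores are
$$\langle W_Tx_{1:3},\ell\rangle\pm\Gamma^{3/2}\langle x,q_X\rangle.$$
If $x\notin X$ and $\Gamma$ is large, the score has absolute value at least one and a sign independent of $T$. Take the target to be $V_{T_0}$, where $T_0$ contains all nodes. Its score is at least one whenever $x\in X$. It follows that $V_T$ is feasible for the training set described in the lemma.

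Let $W^\Gamma$ be the upper left $(t+2)\times3$ submatrix of the SVM solution on this set. Comparison with $V_T$ gives
$$\|W^\Gamma\|_F^2\le\|W_T\|_F^2+4/\Gamma.$$
Average the margin constraints over the two labels of each test and, for a base constraint, also over its two anchors. This shows that $W^\Gamma$ satisfies the base constraints of Step 2 and the bilinear constraints of the nodes in $T$.

In particular, the spare entries of $W^\Gamma$ are $O(1/\Gamma)$. Every limit point as $\Gamma\to\infty$ therefore stores an element of $\Pi_T$ and has norm at most $\|W_T\|_F$. By Step 1, $W^\Gamma\to W_T$.

There are finitely many sets $T$, so by (8) one large $\Gamma$ ensures that $\langle W^\Gamma x_u,e_1\rangle<0$ for all $T$ and all $u\in F(T)$. This number is the average of the two main scores at $(x_u,0)$. Both target signs there are positive, so at least one prediction is wrong. ∎

*Proof of Theorem 4.* **Lower bound.** By symmetry, it suffices to obtain the first term. Put
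$$D=\lfloor d/4\rfloor,\qquad t=\min\{n-6,\lfloor\log_4(M/D)\rfloor\}.$$
If $t\le4$, that term is $O(d/M)$ and Theorem 1 applies. Otherwise $t\ge c\min\{n,\operatorname{Log}(M/d)\}$, and we must prove a bound of $cDt/M$. If $L<10^4\cdot4^t$, Theorem 1 again suffices, because $n/L\ge10^{-4}Dt/M$. So assume $t\ge5$ and $L\ge10^4\cdot4^t$.

Place $D$ copies of the points and target of Lemma 2 in disjoint coordinate blocks, with a common set of labels. The SVM program splits over the blocks. Give each node point mass $p=1/(4M)$. The node points have total mass at most $1/4$, and the anchors share the rest equally. Give each main label mass $1/4$, and let the other labels share the rest equally.

By a union bound and $e^{-x}\le1/x$, some label is unseen with probability at most $1152\cdot4^t/L\le1/8$. In a given block, some anchor is unseen with probability at most $72D/M\le1/8$.

Let $T$ be the set of sampled nodes in that block. Follow the path $b(T)$, revealing at each node which sample indices equal its point. Given the earlier revelations, the next node is sampled with probability at most $Mp/(1-tp)\le1/2$. Thus $\mathbb E|F(T)|\ge t/2$.

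Since $|F(T)|\le t$, excluding the two failure events lowers this expectation by at most $t/4$. Outside those events, each node in $F(T)$ contributes risk at least $p/4$ by Lemma 2. Summing over the blocks gives expected risk at least $Dt/(64M)$.

**Upper bound.** Put $\rho_X=(d/M)\operatorname{Log}(M/d)$ and $\rho_\Lambda=(n/L)\operatorname{Log}(L/n)$. Let $\pi$ be the probability that the SVM errs on a fresh point and the seen label $\lambda_1$.

Fact B, applied in the column of $\lambda_1$, gives $\pi\le C\rho_X$. Fact C gives $\pi\le K/M$. Applying Fact B to the labels, with the fresh point fixed, now yields
$$\mathbb ER\le2\pi+C\rho_\Lambda\le C\big(\min\{\rho_X,K/M\}+\rho_\Lambda\big).$$
Symmetrically, $\mathbb ER\le C(\rho_X+K/L)$. Finally, add the test point as a row and then the test label as a column. If the SVM errs on this pair, one of the two additions changes its solution, so Fact C gives $\mathbb ER\le K/M+K/L$.

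The least of these bounds is at most $C(\min\{\rho_X,K/M\}+\min\{\rho_\Lambda,K/L\})$, as required. ∎

## 6 Conclusion

For noiseless bilinear targets and polynomially related dimensions, we have determined three different worst-case rates: one for unrestricted learners, one for learners that output a matrix, and one for the hard-margin SVM. The differences arise because a single matrix couples the classifiers of linearly dependent labels.

One gap remains. When one dimension is superpolynomial in the other and the samples are large, Theorem 1 has the factors $\log n$ and $\log d$ where Theorem 2 has $\log(dn)$. We do not know the true rate there. The learner of Theorem 2 takes exponential time as described, and an efficient substitute would be useful. Our hard instances also have very small margins, so they leave open how large these differences can be under a margin assumption.
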